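# Winning Coalitions in Negotiation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the negotiation games of Esparza and Hoffmann, a coalition decides the atoms in which it holds a strict majority, and tries to force termination or a given concluding outcome. We ask which families of coalitions can be the winning ones. For sound deterministic negotiations we characterize these families and prove a ballot theorem: unless the empty coalition wins, the agents can be lined up so that every winning coalition has a majority in some prefix of the line. In such a game, a coalition that each agent joins independently with probability $p<1/2$ wins with probability at most $p/(1-p)$, and this is tight. For the same class we find all minimal winning coalitions with at most $k$ members in time $(2k-1)^k$ times a polynomial. Under the Exponential Time Hypothesis this is optimal up to a constant factor in the exponent. In contrast, deciding whether some $k$ agents can win is W[P]-hard for sound weakly deterministic negotiations, and W[2]-hard for deterministic negotiations that need not be sound.

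## 1 Introduction

Esparza and Desel [5, 6] proposed negotiations as a model of concurrency whose basic step is a meeting. In a meeting, called an *atom*, some of the agents select an outcome, which tells each of them what atoms it may attend next. A negotiation is *deterministic* if there is always just one such atom. It is *sound* if every atom can occur and every partial run can be completed.

Esparza and Hoffmann [7, 12] turned negotiations into games. A coalition chooses the outcome of every atom in which it holds a strict majority, and its opponents choose the other outcomes. They showed that games on negotiations are EXPTIME-complete in general, but polynomial for sound deterministic negotiations and for the larger class of sound weakly deterministic ones.

These results concern one given coalition. We look at all coalitions at once and ask *which families of coalitions can be the winning ones*. In particular, how much power can the designer of a negotiation give to minorities? A negotiation may have a great many small, overlapping atoms, and a random minority will then control some of them. One might expect that these local successes can be combined into a global one. For sound weakly deterministic negotiations this is true.

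Our main result shows that sound deterministic negotiations obey a strict limit. Unless the goal is reached whatever the agents do, there is a single ordering of the agents such that every winning coalition is ahead at some moment when the votes are counted in that order. One simple negotiation lets all these coalitions win, so the limit is exact. It follows that a random coalition of density $p<1/2$ wins with probability at most $p/(1-p)$, and that $q$ agents can form at most $\log_2(q+1)$ disjoint winning coalitions. Neither bound depends on the number of atoms. We also describe the possible winning families exactly.

The theorem has a relative form, which tells a losing coalition where it must recruit. Every winning coalition of size at most $k$ has a new member on a list of at most $2k-1$ agents, computable in polynomial time. Finding a smallest winning coalition in a sound deterministic negotiation is therefore fixed-parameter tractable. We give a matching lower bound under the Exponential Time Hypothesis (ETH), and we show that the problem becomes hard if soundness is dropped or determinism is weakened.

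**Related work.** The closest result is in Section 3.1 of [12]. It shows that control of individual atoms can be reassigned by adding nondeterministic agents, and gives an example in which deterministic agents cannot achieve this without destroying soundness. That example concerns the control of two atoms in one negotiation. Our theorem restricts the winners of all sound deterministic negotiations. As far as we know, neither winning families nor smallest winning coalitions have been studied for this model.

The structure of sound deterministic negotiations is analyzed in [3, 8, 9]. We use the fact, due to Desel, Esparza and Hoffmann [3] and to Esparza, Muscholl and Walukiewicz [9], that the parties of an atom always end up in the same positions when left to themselves. We include a short proof of the version we need. Our token game is the attractor construction of [7, 12].

Upward closed families of coalitions are the *simple games* of voting theory [14]. The extremal families in our theorem belong to the disjunctive hierarchical games (see [11]). There the hierarchy is part of the definition, while here it follows from soundness and determinism. We count their members by the classical arguments for the ballot problem [10].

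Finally, the parameterized complexity of coalition problems has been studied in other models, such as coalitional resource games [2]. Our ETH lower bound rests on a theorem of Lokshtanov, Marx and Saurabh [13].

## 2 Negotiations and Their Semantics

We follow [5, 12]. Throughout, $A$ is a set of $q$ agents.

**Negotiations.** An atom $n$ has a nonempty set $P_n\subseteq A$ of *parties* and a finite nonempty set $R_n$ of *outcomes*. A negotiation $\mathcal N=(N,n_0,n_f,\mathcal X)$ consists of a finite set $N$ of atoms, distinct initial and final atoms with $P_{n_0}=P_{n_f}=A$, and a transition function. For $a\in P_n$ and $r\in R_n$, the set $\mathcal X(n,a,r)$ consists of atoms that have $a$ as a party. It is empty exactly when $n=n_f$.

**Semantics.** A *marking* $x$ gives each agent the set of atoms it is ready for. Initially this set is $\{n_0\}$, and in the final marking it is empty. An atom $n$ is *enabled* if all its parties are ready for it. An outcome $(n,r)$ can then *occur*, which replaces $x(a)$ by $\mathcal X(n,a,r)$ for each $a\in P_n$. Outcomes that can occur one after the other form an *occurrence sequence*.

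**Soundness.** We call $\mathcal N$ sound if each atom is enabled at some reachable marking, and the final marking can be reached from every reachable marking.

**Determinism.** An agent $a$ is deterministic if all sets $\mathcal X(n,a,r)$ with $n\ne n_f$ are singletons. We write $\delta(n,a,r)$ for the unique element, and say that $a$ *waits at* the atom $x(a)$. A negotiation is deterministic if all its agents are. It is *weakly deterministic* if the atoms of each set $\mathcal X(n,a,r)$ have a deterministic party in common.

## 3 Coalition Games on Negotiations

A *coalition* is a set $C\subseteq A$. It *has a majority in* a set $S$ if $|C\cap S|>|S|/2$. In the game for $C$, Player 1 owns the atoms $n$ such that $C$ has a majority in $P_n$, and Player 2 owns the rest. In each round Scheduler picks a nonempty set of enabled atoms with pairwise disjoint parties, and their owners simultaneously choose the outcomes that occur. The play stops when nothing is enabled.

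**Definition 3.1.** Let $F$ be a set of *forbidden* outcomes $(n,r)$ with $n\neq n_f$. A coalition *wins* if Player 1 has a strategy ensuring, against Player 2 and Scheduler, that $n_f$ occurs and no forbidden outcome does. Otherwise it *loses*. The *winning family* is the set of winning coalitions.

Supersets of winning coalitions win. For $F=\emptyset$ we get the termination game of [7, 12]. Their concluding-outcome game prescribes for each agent $a$ a set $G_a$ of acceptable last outcomes before $n_f$. In a deterministic negotiation this amounts to forbidding each outcome that sends some agent $a$ to $n_f$ and is not in $G_a$. Our upper bounds hold for every $F$, and so cover both games. All our examples and lower bounds use $F=\emptyset$.

**Definition 3.2.** Let $a_1,\dots,a_q$ be an ordering of the agents, with prefixes $A_i=\{a_1,\dots,a_i\}$. A coalition $C$ *leads* if it has a majority in some $A_i$. It *leads beyond* a coalition $L$ if it has a majority in some $A_i$ with $C\cap A_i\not\subseteq L$.

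Thus leading is the same as leading beyond $\emptyset$.

Consider a family of three discussing a purchase. Together they can close the discussion or refer it to the parents. The parents can close it or refer it to Mother, who can close it or go on thinking. Mother wins alone, and so do Father and Daughter together. The winners are exactly the coalitions that lead in the ordering Mother, Father, Daughter.

In general, the *referral negotiation* $\mathcal B_q$ has atoms $n_0,n_f$ and $v_1,\dots,v_q$, where $v_i$ has parties $A_i$. The initial atom sends everybody to $v_q$. Each $v_i$ has two outcomes:

- `close` sends all its parties to $n_f$;
- `refer` sends $a_i$ to $n_f$ and the other parties to $v_{i-1}$, except that at $v_1$ it sends $a_1$ back to $v_1$.

This negotiation is sound and deterministic. A coalition wins iff it owns some $v_i$, that is, iff it leads.

Two conventions will shorten our constructions. A *stall atom* for an agent $b$ has $b$ as its only party, one outcome that returns $b$ to it, and one that lets $b$ go on. A negotiation *in phases* has a sequence of *separators*, starting with $n_0$ and ending with $n_f$, each with all agents as parties and a single outcome. An agent whose next atom is not specified goes on to the next separator.

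## 4 The Smallest-Coalition Problem

**Definition 4.1.** The *smallest-coalition problem* asks, given $\mathcal N$, $F$ and $k$, whether some coalition with at most $k$ members wins. Its parameter is $k$.

We begin with negotiations that are not both sound and deterministic. Call a negotiation *chaired* if it satisfies two conditions. First, a deterministic agent $d$ is a party of every atom and never returns to $n_0$. Second, after any non-final atom, each other party is ready for all of its own atoms except $n_0$. A chaired negotiation is weakly deterministic, and the one enabled atom is always the atom where $d$ waits. Hence it is sound if every atom lies on a path of $d$ from $n_0$ to $n_f$.

For example, let $d$ cycle through atoms with parties $\{d,b_i,c_i\}$ for $1\le i\le m$, each of which can also send $d$ to $n_f$. The empty coalition loses, but each of the $m$ disjoint pairs $\{b_i,c_i\}$ wins. If agents join a coalition independently with probability $p>0$, it wins with probability at least $1-(1-p^2)^m$, which tends to 1.

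**Theorem 4.2.** *The smallest-coalition problem is W[P]-hard for sound weakly deterministic negotiations.*

*Proof.* It is W[P]-hard to decide whether a circuit of AND and OR gates can be satisfied by setting at most $k$ inputs to true [1]. We may assume that there are no constants and that every gate and input has a path to the output.

We build a chaired negotiation. Its agents are $d$, the inputs, and enough further agents to make $q\ge 2(k+1)$. Every gate is an atom, with one outcome per argument, which sends $d$ to the atom of that argument. An OR gate has $d$ as its only party, and an AND gate has all agents as parties. The atom of an input $u$ has parties $\{d,u\}$ and sends $d$ either back to itself or to $n_f$. The initial atom sends $d$ to the output. This negotiation is sound.

Let $|C|\le k+1$, so that Player 2 owns the AND gates. If $d\notin C$, he also owns all input atoms, and wins. If $d\in C$, then Player 1 owns the OR gates and the atoms of the inputs in $C$. She wins iff these inputs satisfy the circuit. ∎

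**Theorem 4.3.** *The smallest-coalition problem is W[2]-hard for deterministic negotiations.*

*Proof.* We reduce from Hitting Set, which is W[2]-hard [4]. Given nonempty sets $E_1,\dots,E_m\subseteq U$, take agents $U\cup\{d\}$ and one phase per set.

Phase $j$ has atoms $h_j,h'_j$ with party $d$, and an atom $n_{j,b}$ with parties $\{d,b\}$ for each $b\in E_j$. It starts with $d$ at $h_j$ and each $b\in E_j$ at $n_{j,b}$. Both $h_j$ and $h'_j$ have, for every $b\in E_j$, an outcome sending $d$ to $n_{j,b}$. Only $h'_j$ also has an outcome sending $d$ to the next separator. The outcomes `no` and `yes` of $n_{j,b}$ send $d$ to $h_j$ and $h'_j$, respectively. Both send $b$ to the next separator.

If $d\notin C$ or $C\cap E_j=\emptyset$, Player 2 owns all the $n_{j,b}$. He always answers `no`, and $d$ never completes phase $j$. If $C$ contains $d$ and meets every $E_j$, then in phase $j$ Player 1 lets $d$ visit each member of $E_j$ once. She ends with a member of $C$, where she chooses `yes`. So some coalition of size at most $k+1$ wins iff there is a hitting set of size at most $k$. ∎

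For $m=1$ and $E_1=U$, this negotiation has $q-1$ minimal winning coalitions of size two. We will see that a sound deterministic negotiation has only boundedly many.

## 5 Winning Coalitions in Sound Deterministic Negotiations

In this section $\mathcal N$ is sound and deterministic, and $F$ is arbitrary. The idea is that the parties of an atom can influence what happens among themselves, but not where they rejoin the other agents. An obstacle can therefore be avoided only by a group containing all its parties, and Player 2 can arrange that the relevant groups are nested.

### 5.1 Tokens, scopes and summaries

In the *token game* for a coalition $C$, a single token moves between atoms. When it is on $n\ne n_f$, the owner of $n$ chooses an outcome $r$. Player 2 then chooses a party $a$, and the token moves to $\delta(n,a,r)$. We call such a move an *$a$-edge*. The objectives we use are reachability objectives on a finite graph, so these games are determined and solvable in polynomial time.

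The following lemma is the attractor theorem of [7, 12], with forbidden outcomes added.

**Lemma 5.1.** *A coalition wins iff Player 1 can force the token from $n_0$ to $n_f$ without a forbidden outcome being chosen.*

*Proof.* Call an outcome *good for* a set $Z$ of atoms if it is not forbidden and sends all its parties into $Z$. Put $Z_0=\{n_f\}$. Obtain $Z_{i+1}$ from $Z_i$ by adding the atoms of Player 1 that have an outcome good for $Z_i$, and the atoms of Player 2 all of whose outcomes are good for $Z_i$. Player 1 wins the token game exactly from $Z=\bigcup_i Z_i$. The *index* of $n\in Z$ is the least $i$ with $n\in Z_i$.

Suppose $n_0\in Z$. In the negotiation, let Player 1 choose at each of her atoms of index $i+1$ an outcome good for $Z_i$. All agents stay in $Z$, no forbidden outcome occurs, and the sum of the agents' indices decreases in every round before $n_f$ occurs. The play is finite, and by soundness it ends with $n_f$.

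Suppose $n_0\notin Z$. Let Player 2 choose, at his atoms outside $Z$, outcomes that are not good for $Z$. At her atoms outside $Z$, Player 1 has only such outcomes. Until a forbidden outcome occurs, some agent therefore waits outside $Z$, and $n_f$ is not enabled. ∎

**Definition 5.2.** Let $n\ne n_f$. A *local run* of $n$ is a finite occurrence sequence that starts with all parties of $n$ waiting at $n$, and uses only atoms $m\ne n_f$ with $P_m\subseteq P_n$. The *scope* $\mathrm{Sc}(n)$ is the set of atoms that occur in local runs of $n$.

The positions of agents outside $P_n$ play no role in this definition. The next lemma is a form of the decomposition results of [3, 9]. Its proof is in the appendix.

**Lemma 5.3.** *For every $n\neq n_f$ and $a\in P_n$ there is an atom $e(n,a)\notin \mathrm{Sc}(n)$, called an exit of $n$, such that the following hold.*

*(a) $n\in\mathrm{Sc}(n)$, and $\mathrm{Sc}(m)\subseteq \mathrm{Sc}(n)$ for all $m\in \mathrm{Sc}(n)$. Moreover, $\mathrm{Sc}(n_0)=N\setminus\{n_f\}$.*

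*(b) Every $a$-edge that leaves $\mathrm{Sc}(n)$ ends in $e(n,a)$.*

*(c) Scopes and exits can be computed in polynomial time.*

We say that $C$ *clears* $n$ if Player 1 can force the token from $n$ out of $\mathrm{Sc}(n)$ without a forbidden outcome being chosen. By Lemmas 5.1 and 5.3(a), $C$ wins iff it clears $n_0$. All atoms of $\mathrm{Sc}(n)$ have their parties in $P_n$, and owning more atoms can only help Player 1. Hence

$$\text{if $C$ clears $n$ and $C\cap P_n\subseteq L$, then $L$ clears $n$.}\tag{1}$$

Fix $n\neq n_f$. An atom $m\in\mathrm{Sc}(n)$ is *plenary* if $P_m=P_n$, and a *committee* otherwise. The *summary game* of $n$ is the game for clearing $n$, with one change. When the token reaches a committee $m$, Player 1 loses at once if $C$ does not clear $m$. If $C$ clears $m$, Player 2 moves the token to an exit of $m$ of his choice.

**Lemma 5.4.** *A coalition clears $n$ iff Player 1 wins the summary game of $n$.*

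*Proof.* We transfer a winning strategy of either player from the summary game to the token game. At plenary atoms the strategy is unchanged.

Suppose Player 1 wins the summary game. Every committee $m$ that can be reached under her strategy is cleared. On reaching $m$, she switches to a strategy that clears it. The token stays in $\mathrm{Sc}(m)\subseteq\mathrm{Sc}(n)$ for finitely many moves, none forbidden, and leaves at an exit of $m$ by Lemma 5.3(b). She treats this exit as the choice of Player 2 in the summary game and resumes her strategy.

Suppose Player 2 wins the summary game, and the token reaches a committee $m$. If $m$ is not cleared, he can keep the token in $\mathrm{Sc}(m)\subseteq \mathrm{Sc}(n)$ forever or until a forbidden outcome is chosen, and so he wins. If $m$ is cleared, his strategy selects an exit $e(m,a)$. He then chooses the party $a$ at every move. Either the token stays in $\mathrm{Sc}(m)$ forever and he wins, or it leaves at $e(m,a)$ and he resumes his strategy. ∎

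Consider the graph on $\mathrm{Sc}(n)$ in which a plenary atom $m$ points to all atoms $\delta(m,a,r)$ in $\mathrm{Sc}(n)$, and a committee points to all its exits in $\mathrm{Sc}(n)$. Let $H(n)$ be the part reachable from $n$, and let $K(n)$ be the set of committees in $H(n)$. Call $n$ *blockable* if $H(n)$ contains a cycle or a plenary atom with a forbidden outcome. None of these notions depends on the coalition.

**Lemma 5.5.** *(a) If $n$ is not blockable and $C$ clears every atom of $K(n)$, then $C$ clears $n$.*

*(b) If $C$ has no majority in $P_n$, the converse also holds.*

*Proof.* We use Lemma 5.4. Under the hypotheses of (a), Player 1 wins every play of the summary game. In (b), Player 2 makes all moves of the summary game and can follow any path of $H(n)$. He wins if there is a committee that is not cleared, a forbidden outcome at a plenary atom, or a cycle. ∎

### 5.2 The ballot theorem

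**Theorem 5.6.** *(a) Let $L$ be a losing coalition of a sound deterministic negotiation. There is an ordering of the agents in which every winning coalition leads beyond $L$. It can be computed from $\mathcal N$, $F$ and $L$ in polynomial time.*

*(b) Conversely, for every ordering and every $L\subsetneq A$, there is a sound deterministic negotiation in which a coalition $C\supseteq L$ wins the termination game iff it leads beyond $L$.*

*Proof.* (a) We prove the following claim by induction on $|P_n|$.

> If $L$ does not clear $n$, there is a chain $P_n=S_1\supsetneq\dots\supsetneq S_j$ such that every coalition $C$ that clears $n$ has a majority in some $S_i$ with $C\cap S_i\not\subseteq L$.

By (1), every $C$ that clears $n$ satisfies $C\cap P_n\not\subseteq L$. So $S_1=P_n$ takes care of all such coalitions that have a majority in $P_n$.

If $n$ is blockable, Lemma 5.5(b) shows that there are no others, and the chain consists of $S_1$ alone.

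If $n$ is not blockable, Lemma 5.5(a) applied to $L$ gives a committee $m\in K(n)$ that $L$ does not clear. By Lemma 5.5(b), every coalition that clears $n$ without a majority in $P_n$ clears this same $m$. Since $P_m\subsetneq P_n$, the induction hypothesis gives a chain for $m$, and we put $P_n$ in front of it. This proves the claim.

Apply the claim to $n_0$, and order the agents so that every $S_i$ is a prefix. The recursion has at most $q$ steps. Each step builds one graph $H(n)$ and solves at most $|N|$ token games for $L$, so the running time is polynomial.

(b) Let $t$ be the largest index such that $L$ has a majority in $A_t$. If there is none, put $t=0$ and $A_0=\emptyset$. A coalition $C\supseteq L$ leads beyond $L$ iff

$$\text{$C$ has a majority in some $A_i$ with $i>t$, or $C$ meets $A_t\setminus L$.}\tag{2}$$

Indeed, (2) is clearly necessary. It is sufficient because a majority in $A_i$ with $i>t$ needs an agent outside $L$, and because $C$ inherits a majority in $A_t$ from $L$ when $t>0$.

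Take $\mathcal B_q$ and delete $v_1,\dots,v_t$. If $A_t\subseteq L$, then $t<q$, and we let `refer` at $v_{t+1}$ send all its parties back to $v_{t+1}$. Otherwise we put a new atom with parties $A_t$ in the place of $v_t$. For each $b\in A_t\setminus L$ it has an outcome that sends $b$ to $n_f$ through a stall atom, and the other parties directly to $n_f$. In both cases the negotiation is sound and deterministic.

Let $C\supseteq L$. If $C$ owns some $v_i$ with $i>t$, Player 1 wins by closing at her first opportunity. Otherwise Player 2 must always refer, since closing loses for him. In the first case he then wins. In the second case the play reaches the new atom, which Player 1 owns, and she wins iff she can select an agent $b\in C$. So $C$ wins iff (2) holds. ∎

For $L=\emptyset$, the theorem says that among all sound deterministic games with $q$ agents in which the empty coalition loses, $\mathcal B_q$ is the most generous. Up to renaming agents, its winning family contains the winning family of every other such game.

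**Corollary 5.7.** *Consider a game on a sound deterministic negotiation in which the empty coalition loses.*

*(a) For $1\le k\le q/2$, at most $\binom q{k-1}$ coalitions of size $k$ win.*

*(b) If agents join a coalition independently with probability $p<1/2$, it wins with probability at most $p/(1-p)$.*

*(c) At most $\lfloor\log_2(q+1)\rfloor$ winning coalitions are pairwise disjoint.*

*The negotiation $\mathcal B_q$ attains (a) and (c), and attains (b) in the limit $q\to\infty$.*

*Proof.* Take the ordering for $L=\emptyset$. Encode a coalition as a walk from 0 whose $i$th step is $+1$ if $a_i$ is a member and $-1$ otherwise. The coalition leads iff the walk visits 1.

(a) Reflect the walk after its first visit to 1. This is a bijection from the leading coalitions of size $k$ to the walks with exactly $k-1$ negative steps.

(b) An infinite walk with upward probability $p<1/2$ visits 1 with probability $p/(1-p)$ [10, Chapter XIV]. The probability of a visit within $q$ steps increases to this value.

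(c) Let $C_1,\dots,C_j$ be disjoint coalitions with majorities in prefixes $B_1\subseteq\dots\subseteq B_j$, and put $c_i=|C_i\cap B_i|$. Then $c_i>|B_i\setminus C_i|\ge c_1+\dots+c_{i-1}$. Hence $c_i\ge 2^{i-1}$ and $q\ge 2^j-1$. Conversely, consecutive blocks of sizes $1,2,4,\dots$ all lead.

The last assertion follows because the winners of $\mathcal B_q$ are exactly the leading coalitions. ∎

### 5.3 All winning families

The summary game also yields an exact description of the winning families. For families $\mathcal U,\mathcal V$ of coalitions and a nonempty $S\subseteq A$, put

$$\mathcal U\vee_S\mathcal V=(\mathcal U\cap\mathcal V)\cup\{C\in\mathcal U\cup\mathcal V : C\text{ has a majority in }S\}.$$

This describes a vote of $S$ on which of two games to play. Let $\mathfrak F_S$ be the smallest class of families that contains the empty family, the family $2^A$, and all members of $\mathfrak F_T$ for nonempty $T\subsetneq S$, and that is closed under $\cap$ and $\vee_S$.

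**Theorem 5.8.** *Every winning family of a sound deterministic negotiation over $A$ belongs to $\mathfrak F_A$. Conversely, every nonempty member of $\mathfrak F_A$ is the winning family of the termination game on such a negotiation.*

The proof is in the appendix.

## 6 Smallest Coalitions in Sound Deterministic Negotiations

A coalition with at most $k$ members can have a majority only in a prefix of length at most $2k-1$. For a losing coalition $L$, compute the ordering of Theorem 5.6(a), and let $D_k(L)$ consist of the agents outside $L$ among its first $\min(q,2k-1)$ agents. Then

$$|D_k(L)|\le 2k-1,\quad\text{and every winning coalition of size at most $k$ meets $D_k(L)$.}\tag{3}$$

**Theorem 6.1.** *Let $\mathcal N$ be sound and deterministic, and let $k\geq 1$.*

*(a) There are at most $(2k-1)^k$ inclusion-minimal winning coalitions of size at most $k$. They can be listed in time $(2k-1)^k\,|\mathcal N|^{O(1)}$.*

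*(b) If some coalition of size at most $k$ wins, a winning coalition of size at most $k(2k-1)$ can be found in polynomial time.*

*Proof.* (a) Build a search tree whose nodes are labelled by coalitions, with $\emptyset$ at the root. A node labelled $L$ has no children if $L$ wins or $|L|=k$. Otherwise it has a child $L\cup\{a\}$ for each $a\in D_k(L)$. The tree has depth at most $k$ and at most $(2k-1)^k$ leaves, and each node takes polynomial time.

Let $C$ be a minimal winning coalition with $|C|\le k$. A label $L\subsetneq C$ loses, so by (3) it has a child whose label is contained in $C$. Hence $C$ labels a leaf. We recognize the minimal winning labels by testing the removal of each member.

(b) Start with $L=\emptyset$, and replace $L$ by $L\cup D_k(L)$ as long as $L$ loses. Fix a winning coalition $C$ with $|C|\le k$. By (3), every round adds a new member of $C$, so there are at most $k$ rounds. ∎

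To see that (a) cannot be improved much, we use a core of indispensable agents to provide majorities in larger atoms.

**Lemma 6.2.** *Let $E_1,\dots,E_m\subseteq U$ be nonempty sets of size at most $c$, and let $Q$ be a set of $c$ further agents. One can construct in polynomial time a sound deterministic negotiation over $U\cup Q$ in which $C$ wins the termination game iff $Q\subseteq C$ and $C$ meets every $E_j$.*

*Proof.* We use phases $0,\dots,m$. In phase 0, every agent of $Q$ goes to a stall atom. In phase $j\ge1$, the agents of $Q\cup E_j$ meet in an atom with one outcome for each $b\in E_j$. This outcome sends $b$ to a stall atom belonging to that phase. The negotiation is sound and deterministic.

If $Q\not\subseteq C$, Player 2 stalls in phase 0. If $C$ misses $E_j$, he stalls in phase $j$, whichever $b$ is selected. Otherwise $C$ contains at least $c+1$ of the at most $2c$ agents of each set $Q\cup E_j$. Player 1 then selects a member of $C$ in every phase $j\ge1$, and wins. ∎

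**Theorem 6.3.** *For termination games on sound deterministic negotiations:*

*(a) there can be $k^{(1-o(1))k}$ minimal winning coalitions of size $k$;*

*(b) the smallest-coalition problem is NP-complete, and under ETH it cannot be solved in time $2^{o(k\log k)}|\mathcal N|^{O(1)}$.*

*Proof.* (a) Put $c=\lceil k/\log_2 k\rceil$, and apply Lemma 6.2 to $k-c$ disjoint sets of size $c$. There are $c^{k-c}=k^{(1-o(1))k}$ minimal winning coalitions, all of size $k$.

(b) Membership in NP follows from Lemma 5.1. Lemma 6.2 with $c=2$ gives a reduction from Vertex Cover.

For the last claim we use Theorem 2.4 of [13]. It states that, under ETH, no algorithm decides in time $2^{o(k\log k)}$ whether a graph on $\{1,\dots,k\}^2$ has a clique with one vertex from each row. Given such a graph with $k\ge2$, take the following sets $E_j$:

- every row;
- for any two nonadjacent vertices $u,v$ in different rows, the union of their rows with $u$ and $v$ removed.

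A set of at most $k$ vertices that meets all rows has exactly one vertex in each. It misses the set defined by $u,v$ iff it contains both $u$ and $v$. So the hitting sets of size at most $k$ are exactly the required cliques. Lemma 6.2 with $c=2k$ gives a negotiation of size $k^{O(1)}$ in which a coalition of size at most $3k$ wins iff such a clique exists. ∎

These results concern forcing a goal. Small sets of agents are much less restricted when they only want to prevent it. Say that $B$ *blocks* if $A\setminus B$ loses.

**Proposition 6.4.** *For termination games on sound deterministic negotiations, it is W[2]-hard to decide whether some set of at most $k$ agents blocks.*

*Proof.* Take an instance $E_1,\dots,E_m\subseteq A$ of Hitting Set, padded so that $q>2k$. Give $n_0$ one outcome per set $E_j$. It sends the members of $E_j$ to $n_f$ through stall atoms, and everybody else directly to $n_f$. This negotiation is sound and deterministic. If $|B|\le k$, then $A\setminus B$ owns $n_0$, and so $B$ blocks iff it meets every $E_j$. ∎

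## 7 Conclusions

For a single coalition, sound deterministic and sound weakly deterministic negotiations are solved by the same algorithm [7, 12]. Their winning families are very different. Weak determinism allows many unrelated minorities to win, and makes small winning coalitions hard to find. Under determinism, unless the empty coalition wins, all winners must lead in one common ordering of the agents. The relative form of this statement makes small winning coalitions few and easy to find.

The example after Theorem 4.3 violates Theorem 6.1(a), so Theorem 5.6(a) fails without soundness. We do not know whether its special case $L=\emptyset$ also fails. It is also open whether the quadratic guarantee of Theorem 6.1(b) can be improved in polynomial time.

## Appendix: Proofs of Section 5

### A.1 Proof of Lemma 5.3

**Ranks.** For an atom $m$, let $\rho(m)$ be the least length of an occurrence sequence that starts with an outcome of $m$ at some reachable marking and ends in the final marking. Such a sequence exists by soundness. For $m\ne n_f$, let $\tau(m)$ be the first outcome of a shortest one. Every atom to which this outcome sends a party occurs later in the sequence. Therefore

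$$\rho(\delta(m,a,\tau(m)))<\rho(m)\quad\text{for all }a\in P_m.\tag{4}$$

A *$\tau$-edge* is an edge from $m$ to some $\delta(m,a,\tau(m))$. A *$\tau$-run* is an occurrence sequence that uses only the outcomes $(m,\tau(m))$ with $m\neq n_f$. By (4), no atom occurs twice in a $\tau$-run.

**Comparing markings.** Let $y$ be a reachable non-final marking, and let $T(y)$ be the set of atoms reachable from the atoms $y(a)$ by zero or more $\tau$-edges. By soundness, a maximal $\tau$-run from $y$ ends with all agents waiting at $n_f$.

The atoms of this run, together with $n_f$, are exactly the atoms of $T(y)$. Indeed, each of them is reached by its parties along $\tau$-edges. Conversely, they include all the $y(a)$ and are closed under $\tau$-edges, since an agent can leave an atom only when that atom occurs. We obtain two facts.

1. Among the atoms of $T(y)$ that have $a$ as a party, $y(a)$ is the unique one of largest rank. This is because these atoms form the path of $a$ in the run.
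2. Every atom of $T(y)$ is reachable by $\tau$-edges from an atom enabled at $y$. This follows by induction along the run: an atom that is not enabled at $y$ must first receive a party from an earlier atom.

Now let $y,y'$ be reachable non-final markings. Suppose that every atom enabled at $y$ belongs to $T(y')$, and every atom enabled at $y'$ belongs to $T(y)$. Then $T(y)=T(y')$ by the second fact, and so $y=y'$ by the first.

**Exits.** Fix a reachable marking $x$ that enables $n$. Call a local run of $n$ *complete* if it cannot be extended to a longer local run. Every local run can be completed by appending a $\tau$-run. Let $y$ and $y'$ be reached from $x$ by two complete local runs. We show that $y=y'$.

If $P_n=A$, only $n_f$ can be enabled at these markings. By soundness it is enabled at both, so they are equal. If $P_n\ne A$, every atom enabled at $y$ has a party $b\notin P_n$. This agent has moved in neither run, so the atom is $y'(b)$ and belongs to $T(y')$. By symmetry and the comparison above, $y=y'$.

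Put $e(n,a)=y(a)$. Suppose that $m=e(n,a)$ belonged to $\mathrm{Sc}(n)$. Take a local run that enables $m$, append $(m,\tau(m))$, and complete it by a $\tau$-run. By (4), agent $a$ ends at an atom of smaller rank than $m$. This contradicts the uniqueness of $y$, so $e(n,a)\notin\mathrm{Sc}(n)$.

**Part (a).** A single outcome of $n$ is a local run of $n$. If $m\in\mathrm{Sc}(n)$, some local run of $n$ enables $m$, and it can be continued by any local run of $m$. Finally, $\mathrm{Sc}(n_0)=N\setminus\{n_f\}$ because every atom is enabled at some reachable marking.

**Part (b).** Let $m\in\mathrm{Sc}(n)$, $a\in P_m$ and $r\in R_m$. Take a local run of $n$ ending with $(m,r)$, and complete it. Either $\delta(m,a,r)$ occurs in the completion and so belongs to $\mathrm{Sc}(n)$, or $a$ still waits there at the end, in which case it is $e(n,a)$.

**Part (c).** Run the attractor construction of Lemma 5.1 with $F=\emptyset$ and all atoms given to Player 1. By (4) it reaches every atom. Its indices and chosen outcomes thus give, in polynomial time, functions $\rho$ and $\tau$ that satisfy (4). One complete local $\tau$-run, of length at most $|N|$, then yields the exits of $n$.

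The scope is the set of atoms reachable from $n$ without using, for any $a$, an $a$-edge into $e(n,a)$. One inclusion is part (b). The other follows by induction along a local run, since the exits lie outside the scope. ∎

### A.2 Proof of Theorem 5.8

The operation $\vee_S$ is associative. A coalition with a majority in $S$ belongs to $\mathcal U_0\vee_S\dots\vee_S\mathcal U_t$ iff it belongs to some $\mathcal U_i$. Any other coalition belongs to it iff it belongs to all of them.

**Winning families belong to $\mathfrak F_A$.** Let $\mathcal W(n)$ be the family of coalitions that clear $n$, and put $S=P_n$. We show $\mathcal W(n)\in\mathfrak F_S$ by induction on $|S|$. The case $n=n_0$ is the claim.

Let $\mathcal U_0$ be empty if $n$ is blockable, and $\bigcap_{m\in K(n)}\mathcal W(m)$ otherwise. An intersection over the empty index set is $2^A$. Next, consider the summary game of $n$ with Player 1 owning the plenary atoms. Let $J_1,\dots,J_t$ be the sets $J\subseteq K(n)$ such that she wins when exactly the committees in $J$ count as cleared. Put $\mathcal U_i=\bigcap_{m\in J_i}\mathcal W(m)$. By induction, all the $\mathcal U_i$ belong to $\mathfrak F_S$. We claim that

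$$\mathcal W(n)=\mathcal U_0\vee_S\mathcal U_1\vee_S\dots\vee_S\mathcal U_t .$$

By Lemma 5.5, a coalition without a majority in $S$ clears $n$ iff it belongs to $\mathcal U_0$, and $\mathcal U_0$ is contained in every $\mathcal U_i$. By Lemma 5.4, a coalition with a majority in $S$ clears $n$ iff it belongs to some $\mathcal U_i$ with $i\ge1$, since clearing more committees can only help Player 1. Finally, $\mathcal U_0\subseteq\mathcal W(n)$ by Lemma 5.5(a). This proves the equation.

**Nonempty members are winning families.** For nonempty $\mathcal U\in\mathfrak F_S$ we build a sound deterministic negotiation over $S$ in which $C\cap S$ wins the termination game iff $C\in\mathcal U$. We use induction on the construction of $\mathcal U$. When a negotiation is used as a component, its final atom becomes an ordinary atom that sends its parties on.

- For $2^A$, the initial atom sends everybody to the final atom.
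- For $\mathcal U\in\mathfrak F_T$ with $T\subsetneq S$, a new initial atom sends the agents of $T$ through the negotiation for $\mathcal U$. The other agents wait at a new final atom.
- For a nonempty intersection, both operands are nonempty. We run their negotiations one after the other.
- For $\mathcal U\vee_S\mathcal V$ with both operands nonempty, a new atom with parties $S$ chooses which of the two negotiations to run. If one operand is empty, the corresponding outcome instead returns all parties to the choosing atom.

Each operation preserves soundness and determinism. In the last case, a coalition with a majority in $S$ makes the choice and needs to win one alternative, while any other coalition needs to win both. Returning to the choosing atom never helps Player 1, and lets Player 2 prevent termination, so it acts as the empty family. Thus each negotiation has the required winning family. ∎
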